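# SEQUENTIAL SEARCH WITH DISCOUNTED INCOME WHEN THE CELLS OVERLAP

Claude

*Autonomous unpublished manuscript*

**0. Summary.** A stationary object lies at one of finitely many locations. Each look is made in one of $R$ cells, by one of finitely many routes. A look in cell $i$ multiplies the worth of any later discovery by $\beta_i<1$. A location is *private* if it can be seen from one cell only, and equally well by all routes of that cell. Otherwise it is *shared*.

For disjoint cells, Sweat proved that it is optimal to maximize at each step the ratio of the current detection probability to $1-\beta_i$. We prove that, under any overlap, this rule falls short of the value by at most the income it draws from shared locations. The bound is sharp and contains Sweat's theorem.

Let $V_\kappa$ be the best payoff among strategies drawing at most the fraction $\kappa$ of their income from shared locations. We give a variational formula for a function $\alpha$ with two properties. For each fixed $\varepsilon>0$, a strategy earning at least $(1-\varepsilon)\alpha(\kappa)V_\kappa$ for every $\kappa$ can be found in time polynomial in the length of the data and in $\max_i(1-\beta_i)^{-1}$. If $\mathrm P\ne\mathrm{NP}$ and several routes per cell are permitted, $\alpha(\kappa)$ cannot be increased at any $\kappa$. Moreover, $\alpha(\kappa)=1-\kappa/e+\Theta(\kappa^3)$.

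**1. Introduction.** Sweat [17] studied a Searcher who survives a look in cell $i$ with probability $\beta_i$ and wishes to maximize his chance of finding a hidden object. Theorem 2 of that paper establishes the optimality of the ratio rule just described. Its proof depends on the fact that a failure in one cell multiplies the probabilities of all other cells by a common factor. This ceases to hold when the fields of view of two cells meet. We ask how much of the theorem survives a given amount of overlap.

Hall [11] extended Sweat's result to random overlook probabilities. Kadane and Simon [12] and Kelly [13] treated such ratio rules within a general class of sequencing problems. Lidbetter [14] solved a game version with certain detection. In these search models a look can find only what lies in its own cell.

With overlap, the detection probability is a submodular function of the looks made. Tang and Yuan [18] considered submodular income with item-dependent continuation probabilities and a limit on the number of items, and obtained a fraction close to $(1-1/e)/4$ of the optimum. Asadpour, Niazadeh, Saberi and Shameli [1] obtained $1-1/e$ when the discount depends only on the position in the sequence. These results allow more general income functions than ours, but their guarantees do not improve as the overlap disappears.

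Guarantees which do improve in this way are known for the choice of a set, without discounting. Conforti and Cornuéjols [3] bounded the greedy algorithm in terms of a curvature $\kappa$. Sviridenko, Vondrák and Ward [16] showed that the best factor attainable with polynomially many function evaluations is then $1-\kappa/e$.

Our results are of three kinds.

(i) The ratio rule loses at most its own income from shared locations. If shared locations have prior probability $\lambda$ and are given half weight in the ratio, the loss is at most $\lambda/2$. Both bounds are sharp, and both remain valid when several searchers are sent one after another (Theorem 1 and Section 6).

(ii) For one searcher, with several routes per cell permitted, the threshold of polynomial approximation to $V_\kappa$ is exactly $\alpha(\kappa)$ at every $\kappa$, unless $\mathrm P=\mathrm{NP}$. In particular the loss can be held to $\lambda/e+\varepsilon$. Under the same hypothesis, the coefficient $1/e$ is best possible even with one route per cell (Theorems 2 and 3).

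(iii) The threshold exceeds $1-\kappa/e$ for every $\kappa>0$, by an amount of exact order $\kappa^3$ (Theorem 4). We have no closed form for $\alpha$.

Several devices are borrowed. Charging income to the fatal look is in the spirit of Weber [19], and the exact result for several searchers is akin to that of Derman, Lieberman and Ross [4] for exponential lifetimes. The half weight was used by Nikolakaki, Ene and Terzi [15] for a submodular gain less a linear cost. Spreading a schedule by a kernel follows Bansal, Batra, Farhadi and Tetali [2]. Optimizing a concave Poisson relaxation follows Dughmi, Roughgarden and Yan [5]. The use of weighted copies of a hard covering problem is due to Feige, Lovász and Tetali [9].

**2. Model.** The object is at location $\omega$ with probability $s(\omega)$. Cell $i$ has a discount $\beta_i$, $0\le\beta_i<1$, a *risk* $c_i=1-\beta_i$, and a nonempty finite set of routes. A route $r$ belongs to one cell, whose discount and risk we also denote by $\beta_r$ and $c_r$. A look by route $r$ finds an object at $\omega$ with probability $p(r,\omega)$. Given $\omega$, the looks are independent. All these numbers are known to the Searcher.

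Location $\omega$ is private to cell $i$ if $p(r,\omega)$ has a common value $p(\omega)$ on the routes of $i$ and vanishes on all other routes. The remaining locations are shared, and $\lambda$ is their total probability. Sweat's model has one route and one private location for each cell, and $\lambda=0$.

For a finite collection $S$ of looks, repetitions allowed, the probability of detection is
$$F(S)=\sum_\omega s(\omega)\Big[1-\prod_{r\in S}(1-p(r,\omega))\Big]=F_0(S)+F_1(S),$$
where $F_0$ is the sum over private locations and $F_1$ the sum over shared ones. The $k$th look in cell $i$ adds to $F_0$ the amount
$$g_{ik}=\sum_{\omega\text{ private to }i}s(\omega)p(\omega)(1-p(\omega))^{k-1},$$
which is nonincreasing in $k$.

The increment $\Delta_rF(S)=F(S+r)-F(S)$ is nonnegative and does not increase when $S$ is enlarged. Hence, for any collections $O$ and $S$,
$$F(O)\le F(S)+\sum_{r\in O}\Delta_rF(S).\tag{1}$$
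Also, if $m_n$ is the increment due to the $n$th look of a sequence $r_1,r_2,\dots$, then for every finite set $N$ of indices
$$F(r_n:n\in N)\ge\sum_{n\in N}m_n.\tag{2}$$
The same statements hold for $F_0$ and $F_1$, whose increments we write as $m_n^0$ and $m_n^1$.

A strategy is a finite or infinite sequence $\chi=(r_1,r_2,\dots)$, followed until the object is found. With $D_n=\beta_{r_1}\cdots\beta_{r_n}$, its payoff is
$$H(\chi)=\sum_nD_{n-1}m_n=H_0(\chi)+H_1(\chi),$$
where $H_0$ and $H_1$ are formed from $m_n^0$ and $m_n^1$. Equivalently, let each look be *fatal* with probability $c_r$, independently of everything else. Then $H(\chi)=EF(S)$, where $S$ consists of the looks up to and including the first fatal one. Clearly $H_1(\chi)\le\lambda$. Put
$$V=\sup_\chi H(\chi),\qquad V_\kappa=\sup\{H(\chi):H_1(\chi)\le\kappa H(\chi)\}\quad(0\le\kappa\le1).$$

A *polynomial procedure* is a deterministic algorithm which receives rational $s,p,\beta$ and returns a finite strategy in time polynomial in the length of the data and in $\max_i1/c_i$. The last quantity bounds the expected number of looks.

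**3. The ratio rule.** For $\theta>0$ let
$$\rho(S)=\max_r\frac{\Delta_rF_0(S)+\theta\Delta_rF_1(S)}{c_r}.$$
Let $\chi_\theta$ be any infinite strategy which, after the looks $S$, selects a route attaining this maximum. The conditional detection probability of $r$ is $\Delta_rF(S)/(1-F(S))$, so $\chi_1$ is Sweat's rule.

In this section only, we allow $K\ge1$ searchers, each taking over when his predecessor is lost. A strategy may then depend on which earlier looks were fatal. Its payoff is $EF(S)$, where $S$ runs through the $K$th fatal look, and $H_0$, $H_1$ and $V$ are defined accordingly. The rule $\chi_\theta$ does not depend on $K$.

THEOREM 1. *For every $K$, every $\theta>0$ and every strategy $\chi$,*
$$H_0(\chi)+\theta H_1(\chi)\le H_0(\chi_\theta)+2\theta H_1(\chi_\theta).\tag{3}$$
*Consequently:*

(i) $V\le H(\chi_1)+H_1(\chi_1)$. *In particular, $\chi_1$ is optimal when $\lambda=0$.*

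(ii) $V\le H(\chi_{1/2})+\lambda/2$.

PROOF. Give the $k$th look in cell $i$ the label $l=(i,k)$, and write $c_l=c_i$, $g_l=g_{ik}$. Toss one coin for each label to decide whether it is fatal, and run both strategies with these coins. Let $O$ be the looks made by $\chi$, with $r(l)$ the route it uses for label $l$. Let $S$ be the looks made by $\chi_\theta$.

If $\chi_\theta$ uses label $l$, let $S_l$ be the looks it makes before $l$. Otherwise let $S_l=S$. In either case $S_l\subseteq S$, and $S_l$ contains fewer than $k$ looks in cell $i$. By (1),
$$\begin{aligned}F_0(O)+\theta F_1(O)&\le\theta F_1(S)+\sum_{l\in O}\big[g_l+\theta\Delta_{r(l)}F_1(S)\big]\\&\le\theta F_1(S)+\sum_{l\in O}c_l\,\rho(S_l).\end{aligned}\tag{4}$$
By the definition of the rule,
$$F_0(S)+\theta F_1(S)=\sum_{l\in S}c_l\,\rho(S_l).\tag{5}$$

The collection $S_l$ and the events $l\in O$ and $l\in S$ are determined by the coins other than that of $l$. Hence the expectations of the last sums in (4) and (5) are unchanged if $c_l$ is replaced by the indicator that $l$ is fatal.

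After this replacement the sum in (5) runs over exactly $K$ labels, and each term is at least $\rho(S)\ge0$. The sum in (4) runs over at most $K$ labels. Those which also occur in (5) contribute the same terms as there, and the others contribute $\rho(S)$ each. Thus the sum in (4) is at most the sum in (5). Taking expectations gives (3). The choices $\theta=1$ and $\theta=1/2$ give (i) and (ii). ∎

The case $K=1$, $\lambda=0$ includes Theorem 2 of [17].

**4. The solution in polynomial time.** A *kernel* is a measurable function $x(\sigma,t)\ge0$, defined for $\sigma,t\ge0$ and nondecreasing in $t$, such that
$$\int_0^\infty x(\sigma,t)\,d\sigma=t\qquad\text{for all }t.$$
Here time is measured by the negative logarithm of the survival probability. One may think of $x(\sigma,t)$ as the effort devoted, by time $t$, to the look which a given strategy makes at time $\sigma$.

Throughout, $T$ is exponential with mean one. Define
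$$a(x)=\inf_\sigma e^\sigma E\min\{x(\sigma,T),1\},\qquad b(x)=\inf_\sigma e^\sigma E\big[1-e^{-x(\sigma,T)}\big],$$
$$\alpha(\kappa)=\sup_x\,\big[(1-\kappa)a(x)+\kappa b(x)\big].\tag{6}$$
Since $0\le b(x)\le a(x)\le1$, the function $\alpha$ is convex, nonincreasing and Lipschitz. The kernel $1\{\sigma\le t\}$ has $a=1$ and $b=1-1/e$.

THEOREM 2. *For each $\varepsilon\in(0,1)$ there is a polynomial procedure whose output $\hat\chi$ satisfies*
$$H(\hat\chi)\ge(1-\varepsilon)\big[a(x)H_0(\chi)+b(x)H_1(\chi)\big]\tag{7}$$
*for every kernel $x$ and every strategy $\chi$. Hence $H(\hat\chi)\ge(1-\varepsilon)\alpha(\kappa)V_\kappa$ for all $\kappa$, and $H(\hat\chi)\ge V-\lambda/e-\varepsilon$.*

The proof uses a problem in which looks of small risk are divisible. Fix a rational $\delta\in(0,1/2)$. Call a cell and its looks *safe* if $c_i\le\delta$, and *dangerous* otherwise. Let $\varphi_i$ be the piecewise linear interpolation of $N\mapsto\sum_{k\le N}g_{ik}$. For a collection $B$ of dangerous looks and efforts $u_r\ge0$ on the safe routes, put
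$$\begin{aligned}G(B,u)=F_0(B)&+\sum_{i\text{ safe}}\varphi_i\Big(\sum_{r\text{ of }i}u_r\Big)\\&+\sum_{\omega\text{ shared}}s(\omega)\Big[1-e^{-\sum_rp(r,\omega)u_r}\prod_{r\in B}(1-p(r,\omega))\Big].\end{aligned}\tag{8}$$
This function is at most one, is nondecreasing and subadditive in $(B,u)$, and is concave in $u$.

A *plan* is a sequence of steps. Each step is either a dangerous look, with its own discount, or a *spell*. A spell is an effort vector with $\sum_rc_ru_r\le\delta$, and its discount is $1-\delta$. Let $d_j$ be the product of the first $j$ discounts. Let $G_j$ be the value of (8) at the looks and efforts accumulated in $j$ steps. The worth of the plan is
$$W=\sum_jd_{j-1}(G_j-G_{j-1}).$$
Equivalently, let each step fail independently with probability one minus its discount. Then $W$ is the mean of $G_j$ at the first step which fails, or at the last step if none does. In particular, $W$ is a nonnegative combination of the $G_j$.

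LEMMA 1. *From a finite plan with rational efforts and worth $W$ one can compute a strategy with payoff at least $(1-\delta)^2W$. The time required is polynomial in the lengths of the plan and the data and in $\max_i1/c_i$.*

PROOF. For each safe cell $i$, lay the efforts of its routes end to end on the half-line, spell after spell. For each interval $(k-1,k]$ which they meet, introduce a *ticket* $l=(i,k)$ and draw an independent uniform point of that interval. If the point falls in the effort of route $r$ in step $j$, the ticket produces a look by $r$ in step $j$. If it falls beyond all the efforts, it produces nothing. Within a spell, take the tickets in a fixed order. The dangerous looks keep their places.

Let $S_j$ be the looks in the first $j$ steps. The number of these in a safe cell is the accumulated effort rounded up or down, with the correct mean. So $EF_0(S_j)$ equals the first two terms of (8). By independence and the inequality $1-z\le e^{-z}$, $EF_1(S_j)$ is at least the third term. Thus
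$$EF(S_j)\ge G_j.\tag{9}$$

To account for losses, give each ticket two independent points $\psi_l,\psi'_l$ and a coin which is fatal with probability $c_l$. Use $\psi'_l$ if the coin is fatal and $\psi_l$ otherwise. The point used is independent of the coin, so this realizes the random strategy and its losses correctly.

The step in which the loss occurs is independent of $\psi=(\psi_l)$. Let $P_l$ be the probability that ticket $l$ falls in the first $j$ steps. The probability of no loss in these steps is the product of their dangerous discounts and of the factors $1-c_lP_l$. This is at least $d_j$. Indeed, $1-z\ge(1-\delta)^{z/\delta}$ for $0\le z\le\delta$, and each spell contributes at most $\delta$ to $\sum_l c_lP_l$.

Condition on $\psi$, and consider the sequence of looks which $\psi$ would produce. Call a dangerous look in step $j$ *secured* if there is no loss before step $j$. Call a ticket's look in step $j$ secured if its coin is not fatal and there is no loss through step $j$. Secured looks are actually made, and each look of step $j$ is secured with probability at least $(1-\delta)^2d_{j-1}$. By (2), the expected payoff is at least
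$$(1-\delta)^2\sum_jd_{j-1}\big[EF(S_j)-EF(S_{j-1})\big].$$
Summation by parts and (9) show that this is at least $(1-\delta)^2W$.

Finally, the expected payoff is a sum over the location and over the look which finds the object. Each term is a product over independent tickets and dangerous looks. It can therefore be computed in polynomial time, also when some tickets have been fixed. Fixing the tickets one at a time, without lowering the expectation, gives the required strategy. ∎

LEMMA 2. *For every kernel $x$ and every finite strategy $\chi$ there is a plan of worth at least $(1-\delta)^3[a(x)H_0(\chi)+b(x)H_1(\chi)]$.*

PROOF. Write $a=a(x)$, $b=b(x)$, and let $c_n$ denote the risk of the $n$th look of $\chi$. Discard all looks after the first one with discount zero. Let $I_n=[-\log D_{n-1},-\log D_n)$. Its length satisfies $1-e^{-|I_n|}=c_n$, and $\int_{I_n}e^{-\sigma}d\sigma=c_nD_{n-1}$. Put
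$$A_n(t)=\int_{I_n}x(\sigma,t)\,d\sigma\quad(n\text{ safe}),\qquad A_n(t)=\int_{I_n}\min\{x(\sigma,t),1\}\,d\sigma\quad(n\text{ dangerous}),$$
and $A_0(t)=t-\sum_{n\ge1}A_n(t)$. These functions are nondecreasing and have sum $t$, so they are Lipschitz.

Consider the following process in continuous time, with all random choices independent.

(a) By time $t$, the route of a safe look $n$ has received on its account the effort $u_n(t)=(1-\delta)A_n(t)/|I_n|$.

(b) A dangerous look $n$ is made at a time $\tau_n\le\infty$ with $P(\tau_n\le t)=(1-e^{-A_n(t)})/c_n$, and is fatal with probability $c_n$. This distribution exists because $A_n\le|I_n|$.

(c) A background loss occurs with cumulative hazard $v(t)=A_0(t)+\sum_{n\text{ safe}}A_n(t)$.

The probability of no loss by time $t$ is $\exp(-\sum_{n\ge0}A_n(t))=e^{-t}$. We may therefore denote the time of the first loss by $T$.

A dangerous look $n$ causes that loss with probability
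$$\int_0^\infty e^{-t}dA_n(t)=EA_n(T)\ge a\,c_nD_{n-1}.$$
Whether it is made by time $T$ does not depend on its own coin. So it is made with probability at least $aD_{n-1}\ge bD_{n-1}$.

For a safe look, $e^{-\sigma}\ge(1-\delta)D_{n-1}$ on $I_n$. The functions $\min\{z,1\}$ and $1-e^{-z}$ are concave and vanish at zero, so Jensen's inequality gives
$$E\min\{u_n(T),1\}\ge(1-\delta)^2aD_{n-1},\qquad E\big[1-e^{-u_n(T)}\big]\ge(1-\delta)^2bD_{n-1}.$$

If $B$ is any set of the dangerous looks of $\chi$, and its safe looks receive efforts $u_n$, then
$$G(B,u)\ge\sum_{n\in B}m_n+\sum_{n\text{ safe}}\big[m_n^0\min\{u_n,1\}+m_n^1(1-e^{-u_n})\big].$$
For the private terms this holds because $g_{ik}$ is nonincreasing in $k$. The shared term of (8) is the mean of $F_1$ when $B$ is supplemented by an independent Poisson$(u_n)$ number of copies of each safe look, so there it follows from (2). We conclude that the mean of $G$ at time $T$ is at least $(1-\delta)^2[aH_0(\chi)+bH_1(\chi)]$. Fix values of the $\tau_n$, with no finite ties, for which the conditional mean is at least as large.

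Let $\gamma=-\log(1-\delta)$. Divide time into periods at the instants when $v$ first reaches $\gamma,2\gamma,\dots$. Since $c_n\le|I_n|$, the effort added during a period has total risk at most $(1-\delta)\gamma\le\delta$, and so forms a spell. Our plan takes the periods in order, each represented by its spell followed by its dangerous looks in time order.

Change the discount of the first spell to one. This multiplies the worth by at most $(1-\delta)^{-1}$. Generate the background loss from a unit Poisson process on the $v$-axis. Let spell $j+1$ fail when that process has a point in $((j-1)\gamma,j\gamma]$, an event of probability $\delta$. Use the same coins as before for the dangerous looks.

If $T$ falls in period $j$, the plan now carries out its first $j$ spells and every dangerous look made by time $T$. By monotonicity of $G$, the modified worth is at least the conditional mean of $G$ at time $T$. ∎

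PROOF OF THEOREM 2. Let $W^*$ be the supremum of the worths of all plans, and $W_n$ the supremum over plans of $n$ steps. Every step has discount at most $1-\delta$. Subadditivity of $G$ therefore gives $W^*\le W_n+(1-\delta)^nW^*$. Choose $n$, depending only on $\delta$, with $(1-\delta)^n\le\delta$. Then $W_n\ge(1-\delta)W^*$.

There are polynomially many ways to declare each of $n$ steps to be a spell or a specified dangerous look. For each of them the worth is a concave function of the efforts on a product of simplices. The ellipsoid method [10] maximizes it, at a rational feasible point, to any polynomial number of binary places in polynomial time. A single look or a single unit of effort shows that $W_n\ge\frac12\max_rF(\{r\})$. Hence we obtain a plan of worth at least $(1-\delta)W_n$.

Lemmas 1 and 2 now give (7) with the factor $(1-\delta)^7$, first for finite $\chi$ and then, by passage to the limit, for all $\chi$. Take $\delta\le\varepsilon/7$. The remaining assertions follow from $a(x)\ge b(x)$ and from the kernel $1\{\sigma\le t\}$. ∎

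THEOREM 3. *Suppose $\mathrm P\ne\mathrm{NP}$.*

(i) *For no $\kappa\in[0,1]$ and $\varepsilon>0$ does a polynomial procedure always earn at least $(\alpha(\kappa)+\varepsilon)V_\kappa$. This holds even for equal discounts and detection probabilities in $\{0,1\}$, several routes per cell being permitted.*

(ii) *For each $\gamma\in[0,1/e)$ there is an $\varepsilon>0$ such that no polynomial procedure always earns at least $V-\gamma\lambda-\varepsilon$. This holds even with one route per cell.*

PROOF. We use the following extension of a theorem of Feige [8], stated as Proposition 3.2 in [6]. Fix $M>1$ and $0<\eta<1/e$. Given an integer $k$ and a family of subsets of a finite set $U$, each containing the fraction $1/k$ of $U$, it is NP-hard to distinguish between these cases:

(Y) Some $k$ of the sets cover $U$.

(N) For each $n\le Mk$, any $n$ of the sets cover at most the fraction $1-e^{-n/k}+\eta$ of $U$.

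We take $M=\log(1/\eta)$, so that the bound in (N) holds for all $n$. Instances with bounded $k$ can be decided by enumeration, so $k$ may be supposed larger than any given constant.

(i) Since $\alpha$ is continuous and $V_\kappa$ is nondecreasing, we may suppose $\kappa$ rational. Let $q$ be a large integer, $\delta=1/q$, and $J=q^2$. Let $\mathscr X$ be the convex set of vectors $x=(x_1,\dots,x_J)$ of nonnegative nondecreasing functions with $\delta\sum_jx_j(t)=t$. Put
$$X_j=E\min\{x_j(T),1\},\qquad Y_j=E\big[1-e^{-x_j(T)}\big],$$
and, for probability vectors $\mu,\nu$,
$$\Phi(x;\mu,\nu)=\sum_{j=1}^Je^{j\delta}\big[(1-\kappa)\mu_jX_j+\kappa\nu_jY_j\big].$$

With $t_0=2e^{-q}$, each $x\in\mathscr X$ determines a kernel
$$\hat x(\sigma,t)=\begin{cases}x_j((t-t_0)^+),&(j-1)\delta\le\sigma<j\delta,\ \ j\le J,\\ 2e^{-\sigma}\min\{t/t_0,1\},&\sigma\ge q.\end{cases}$$
For $\sigma\ge q$, the expressions whose infima define $a$ and $b$ are both at least $e^{-t_0}$, because $1-e^{-z}\ge z/2$ on $[0,1]$. Using the lack of memory of $T$ and the bounds $X_1,Y_1\le1$, we obtain
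$$a(\hat x)\ge e^{-\delta-t_0}\min_je^{j\delta}X_j,\qquad b(\hat x)\ge e^{-\delta-t_0}\min_je^{j\delta}Y_j.$$
Thus $\min_{\mu,\nu}\Phi(x;\mu,\nu)\le e^{\delta+t_0}\alpha(\kappa)$ for every $x$.

The function $\Phi$ is concave in $x$ and affine in $(\mu,\nu)$, which ranges over a compact convex set. By the minimax theorem [7], we may fix $q$ and rational $\mu,\nu$ such that
$$\sup_{x\in\mathscr X}\Phi(x;\mu,\nu)\le\alpha(\kappa)+\varepsilon/2.\tag{10}$$

Given a covering instance, form $J$ separate districts. Each has $k$ cells, one private location for each cell, and a copy of $U$. Each cell has one route for every set of the family. That route finds the object with certainty at the cell's private location and on the district's copy of the set, and nowhere else. All discounts equal $\beta=1-\delta/k$.

In district $j$, spread the probability $(1-\kappa)\mu_j\beta^{-jk}/Z$ evenly over the private locations. Spread $\kappa\nu_j\beta^{-jk}/Z$ evenly over the copy of $U$. Here $Z$ is the normalizing constant. Both the length of the data and $1/(1-\beta)$ are polynomial in the size of the covering instance.

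In case (Y) the $k$ covering sets partition $U$. Search the districts in order, looking in the $l$th cell of each by the $l$th covering set. This gives
$$H_0=(1-\kappa)\Lambda/Z,\qquad H_1=\kappa\Lambda/Z,\qquad\Lambda=\frac1k\sum_{l=1}^k\beta^{l-1-k}\ge1.$$
Hence $V_\kappa\ge1/Z$.

In case (N), take any infinite strategy. Let $kx_j(n\delta/k)$ be the number of its first $n$ looks which fall in district $j$, and interpolate linearly. Then $x\in\mathscr X$. After $n$ looks, with $x_j=x_j(n\delta/k)$,
$$ZF\le\sum_j\beta^{-jk}\big[(1-\kappa)\mu_j\min\{x_j,1\}+\kappa\nu_j(1-e^{-x_j}+\eta)\big].$$
The index of the fatal look is stochastically at most $\lceil kT/\delta\rceil$, and at that index $x_j\le x_j(T)+1/k$. Therefore
$$ZH\le(\beta^{-k}e^{-\delta})^J\big[\Phi(x;\mu,\nu)+e^q(\eta+1/k)\big].$$
By (10), $ZV<\alpha(\kappa)+\varepsilon$ when $\eta$ is small and $k$ is large. Evaluating the output of the supposed procedure would thus distinguish (Y) from (N).

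(ii) Choose a rational $\zeta\in(0,1)$ and a number $\gamma'$ with $\gamma<\gamma'<\zeta\log(1/\zeta)$. Spread a small rational probability $\lambda_0$ evenly over $U$. Make each set of the family a cell, with certain detection on that set and risk $\lambda_0\zeta/k$. Put the remaining probability at a location private to one extra cell, with certain detection and discount zero. Then $\lambda\le\lambda_0$.

In case (Y), searching the cover and then the extra cell shows that $V\ge1-\lambda_0\zeta$.

In case (N), suppose that $kz$ looks precede the first look in the extra cell, where $z=\infty$ if that cell is never searched. Then
$$\frac{1-H}{\lambda_0}\ge e^{-z}-\eta+\frac{(1-\lambda_0)(1-e^{-\lambda_0\zeta z})}{\lambda_0}.$$
The last term increases with $z$. As $\lambda_0\to0$ it tends to $\zeta z$, uniformly on bounded intervals. Also $\min_z(e^{-z}+\zeta z)=\zeta+\zeta\log(1/\zeta)$. So for small fixed $\lambda_0$ and $\eta$ we have $V\le1-\lambda_0\zeta-\lambda_0\gamma'$. With $\varepsilon<\lambda_0(\gamma'-\gamma)$, the supposed procedure would again distinguish the two cases. ∎

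**5. Behavior of $\alpha$ as $\kappa\to0$.** The kernel $1\{\sigma\le t\}$ yields the factor $1-\kappa/e$, familiar from [16]. We now show that this kernel is never optimal in (6) for $\kappa>0$, although it is correct through the second order.

THEOREM 4. *There is an absolute constant $C>0$ such that*
$$1-\frac\kappa e+C\kappa^3\le\alpha(\kappa)\le1-\frac\kappa e+\kappa^3\qquad(0\le\kappa\le1).$$

PROOF. Since $\alpha(0)=1$, assume $\kappa>0$.

For the upper bound it suffices to treat $\kappa\le1/2$, because $\alpha$ is nonincreasing and $\kappa^3-\kappa/e$ increases on $[1/2,1]$. Put
$$d=-\log(1-\kappa),\qquad h(\sigma)=1\{\sigma<d\},\qquad f(\sigma)=1/e+L(d-\sigma)^+.$$
Then $\int he^{-\sigma}d\sigma=\kappa$. Choose $L$ so that $\int fe^{-\sigma}d\sigma=1-\kappa$, which implies $L\ge2(1-\kappa-1/e)/d^2$. For every kernel,
$$(1-\kappa)a(x)+\kappa b(x)\le E\,\Gamma(x(\cdot,T)),\qquad\Gamma(z)=\int_0^\infty\big[f\min\{z,1\}+h(1-e^{-z})\big]d\sigma.$$
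For $z_t(\sigma)=1\{\sigma\le t\}$ we have $E\Gamma(z_T)=1-\kappa/e$.

We compare $\Gamma(z)$ with $\Gamma(z_t)$ when $\int z\,d\sigma=t$. In doing so we may subtract $\pi z$ from the integrand, for any constant $\pi$.

If $t\ge d$, take $\pi=1/e$. The modified integrand is then maximized by $z_t(\sigma)$ at every $\sigma$, so $\Gamma(z)\le\Gamma(z_t)$.

If $t<d$, take $\pi=f(t)+1-1/e\ge1$. For $\sigma\ge d$ the maximum is at $z=0$. For $\sigma<d$ the modified integrand decreases on $z\ge1$, and on $[0,1]$ it equals
$$L(t-\sigma)z+\big[1-e^{-z}-(1-1/e)z\big].$$
The bracket vanishes at $0$ and $1$ and has second derivative at least $-1$, so it is at most $z(1-z)/2$. The excess over the value at $z_t(\sigma)$ is thus at most
$$z(1-z)/2-L|t-\sigma|\,|z-z_t(\sigma)|.$$
This never exceeds $1/8$, and it is nonpositive when $L|t-\sigma|\ge1/2$. Hence $\Gamma(z)\le\Gamma(z_t)+1/(8L)$.

Since $P(T<d)=\kappa$ and $d\le2\kappa\log2$,
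$$\alpha(\kappa)-1+\frac\kappa e\le\frac{\kappa}{8L}\le\frac{(2\log2)^2\kappa^3}{16(1/2-1/e)}\le\kappa^3.$$

For the lower bound, let $0<w<1/4$, $d=\sqrt w$, and $\phi(v)=\min\{v^+/d,1\}$. Given $\sigma\ge0$, draw $v$ uniformly from $(\sigma-w,\sigma]$. With probability $\phi(v)$ let $\tau$ be uniform on $[v,v+w)$, and otherwise let $\tau=\sigma$. This transition preserves Lebesgue measure on the half-line, since for each $v\ge0$ it only resamples a uniform point of $[v,v+w)$. Hence $y(\sigma,t)=P(\tau\le t)$ is a kernel with values in $[0,1]$.

The variable $v+w/2-\sigma$ has mean zero and variance $w^2/12$, and $\phi$ has Lipschitz constant $1/d$. So
$$E\tau-\sigma=E[\phi(v)(v+w/2-\sigma)]\le w^2/(12d).$$
By Jensen's inequality,
$$e^\sigma Ey(\sigma,T)=Ee^{\sigma-\tau}\ge1-w^{3/2}.\tag{11}$$

For $\sigma\ge2d$, the variable $\tau-\sigma$ has the symmetric triangular law on $[-w,w]$. Then $y(\sigma,t)\le1/2$ for $t<\sigma$, and
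$$e^\sigma E[y(\sigma,T);\,T<\sigma]\ge E(\sigma-\tau)^+=w/6.$$
Now $1-e^{-z}-(1-1/e)z$ is nonnegative on $[0,1]$ and at least $z/10$ on $[0,1/2]$. Therefore, for all $\sigma$,
$$e^\sigma E\big[1-e^{-y(\sigma,T)}\big]\ge1-\frac1e-w^{3/2}+\frac w{60}\,1\{\sigma\ge2d\}.\tag{12}$$

Finally let $t_0=2dw=2w^{3/2}$, and define the kernel
$$x(\sigma,t)=y(\sigma,(t-t_0)^+)+w\,1\{\sigma<2d\}\min\{t/t_0,1\}.$$
Adding $w$ to $y\le1$ raises $1-e^{-y}$ by at least $w/(2e)>w/60$. The delay $t_0$ costs at most the factor $e^{-t_0}$. Thus (11) and (12) give
$$a(x)\ge1-3w^{3/2},\qquad b(x)\ge1-\frac1e+\frac w{60}-3w^{3/2}.$$
The choice $\sqrt w=\kappa/270$ yields the lower bound with $C=1/(180\cdot270^2)$. ∎

**6. An example.** Let there be one searcher, two cells with one route each, and two locations with probabilities $\lambda$ and $1-\lambda$, where $0<\lambda\le1$. A look in cell 1 finds the object with certainty at the first location and never at the second, and $\beta_1=0$. A look in cell 2 finds it with probability $p\in(0,1)$ at either location, and $\beta_2=\lambda/(\lambda+p)$. The first location is shared and the second is private.

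After $n$ looks in cell 2, the ratios $\Delta_rF/c_r$ of the two cells are $\lambda(1-p)^n$ and $(\lambda+p)(1-p)^n$. So $\chi_1$ searches cell 2 forever, and
$$H(\chi_1)=\frac p{1-\beta_2(1-p)}=\frac{\lambda+p}{1+\lambda},\qquad H_1(\chi_1)=\lambda H(\chi_1).$$
A single look in cell 1 earns $\lambda$. Hence
$$\lambda\le V\le H(\chi_1)+H_1(\chi_1)=\lambda+p.$$
Letting $p\to0$ shows that Theorem 1(i) is sharp at every positive value of the share $H_1(\chi_1)/H(\chi_1)$.

When $\lambda=1$, all the rules $\chi_\theta$ coincide and earn $(1+p)/2$, while $V=1$. No choice of the weight $\theta$ can therefore improve the coefficient $1/2$ in Theorem 1(ii). The procedure of Theorem 2 reduces it to $1/e$, up to an arbitrarily small additive error.
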